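\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{Rank-one symmetric matrix factorization landscape\\ for every nonsmooth convex loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among all nonsmooth or Lipschitz convex losses, rank-one symmetric matrix factorization is always free of spurious second-order stationary points exactly for the losses $\max\{at,-bt\}$ with $a\geqslant b>0$. When residuals are measured relative to the data, it is free of them for every convex loss and every number of columns.
\end{abstract}

\section{Introduction}

Call a convex function $\phi:\mathbb{R}\to\mathbb{R}$ a \emph{loss} if $\phi(0)=0<\phi(t)$ for all $t\neq0$. Our main result is a classification of losses.

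\begin{theorem}\label{thm:main}
Let $\phi$ be a loss that is nondifferentiable at some point or globally Lipschitz. Given $u\in\mathbb{R}^n$, consider
\[
\begin{array}{rccc}
f:&\mathbb{R}^n&\longrightarrow&\mathbb{R}\\
&x&\longmapsto&\frac12\sum\limits_{i,j=1}^n\phi(x_ix_j-u_iu_j).
\end{array}
\]
\begin{enumerate}
\item[\rm(i)] If $\phi(t)=\max\{at,-bt\}$ with $a\geqslant b>0$, then $f$ has no spurious second-order stationary points, whatever $n$ and $u$.
\item[\rm(ii)] Otherwise, for every sufficiently large $n$, the function $f$ has a spurious local minimum for all $u$ in a nonempty open subset of $\mathbb{R}^n$.
\end{enumerate}
The conclusion of {\rm(ii)} also holds for every differentiable loss, unless there exist $p>1$ and $K\geqslant1$ such that
\begin{equation}\label{eq:power}
K^{-1}|t|^p\leqslant\phi(t)\leqslant K|t|^p\quad\text{for all }t\in\mathbb{R}.
\end{equation}
\end{theorem}

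A point is spurious if it does not minimize the objective globally. The case $\phi(t)=|t|$ of (i) is the theorem of Josz and Lai \cite[Theorem 1]{JL24} and of Guan and So \cite{GS24}; see \cite{JL24} for the history of its proof. Theorem \ref{thm:main} extends it to half of the quantile losses \cite{KB78} and shows that it extends to no other nonsmooth loss. Up to scaling, the absolute value is thus the only even loss, nonsmooth or Lipschitz, that never creates spurious local minima. In particular, the Huber loss \cite{Huber64} creates some, and so does every other Lipschitz loss obtained by smoothing it.

Our second result restores a benign landscape in two ways. Let $X\in\mathbb{R}^{n\times k}$ have rows $x_1,\hdots,x_n$. Let $c_{ij}:=u_iu_j$ if $u_iu_j\neq0$ and $c_{ij}:=1$ otherwise. For $p\in\mathbb{R}$, define
\[
f(X):=\frac12\sum_{i,j=1}^n\phi(\langle x_i,x_j\rangle-u_iu_j),\qquad
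g(X):=\frac12\sum_{i,j=1}^n|c_{ij}|^p\,\phi\!\left(\frac{\langle x_i,x_j\rangle-u_iu_j}{c_{ij}}\right).
\]
Both functions depend on $u$ only through the data $uu^T$. Both reduce to the objective of \cite{GS24,JL24} when $\phi(t)=|t|$ and $k=p=1$.

\begin{theorem}\label{thm:positive}
For all $n,k\geqslant1$ and $u\in\mathbb{R}^n$, the following functions have no spurious second-order stationary points:
\begin{enumerate}
\item[\rm(i)] $g$, for every loss $\phi$ and every $p\in\mathbb{R}$;
\item[\rm(ii)] $f$, for $\phi(t)=\max\{at,-bt\}$ with $a,b>0$, provided that $a\geqslant b$ or $k\geqslant2$.
\end{enumerate}
\end{theorem}

One extra column therefore suffices for all quantile losses. For other losses, it can happen that no fixed number of columns suffices.

\begin{theorem}\label{thm:width}
Let $\phi$ be a loss that is nondifferentiable at some negative point and affine near some positive point. For every $k\geqslant1$, there exist $n$ and $u\in\mathbb{R}^n$ such that $f$ has a spurious local minimum in $\mathbb{R}^{n\times k}$.
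\end{theorem}

Hence, for each fixed $k$, the multiples of the absolute value are the only even piecewise affine losses that never create spurious local minima.

We do not classify the differentiable losses satisfying \eqref{eq:power}. Some are known to have no spurious local minima when $k=1$, such as $|t|^p$ with $p>1$ \cite[proof of Proposition 3.1]{JOZLS18} and twice differentiable losses with $\sup\phi''<3\inf\phi''$ \cite{Zhang22}. The earlier nonsmooth landscape results for rank-one factorization that are closest to ours concern the absolute value. Besides \cite{GS24,JL24}, they treat rectangular \cite{JL22} and nonnegative \cite{FS20} factorization, and they have led to a global convergence guarantee for the subgradient method \cite{CLL26}. On the negative side, spurious local minima can arise from small linear perturbations of the $\ell_1$ objective \cite{GS24}, and from sampling in robust phase retrieval \cite{WDJ26}.

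We borrow several ideas from these works. The observation that the ratios $x_i/u_i$ at a stationary point all minimize one convex function is due to \cite{JOZLS18} and is developed in \cite{JL22,JL24}. Lemma \ref{lemma:exchange} combines it with the symmetry of the multipliers, which replaces the study of jump points. The first descent direction in Lemma \ref{lemma:two} is that of \cite[Lemma 3]{JL24}. Lemmas \ref{lemma:trap} and \ref{lemma:zero} use the stability of setwise strict local minima under uniform limits, as does \cite[Proposition 2.7]{JOZLS18}. In Lemma \ref{lemma:local}, as in \cite{WDJ26}, linear growth at a kink overrides negative curvature.

\section{Proof of Theorem \ref{thm:positive}}

Our terminology is that of \cite{RW}, and $|\cdot|$ is the Euclidean norm. A point $X$ is stationary for $f$ if $0\in\partial f(X)$. It is second-order stationary if, in addition,
\[
d^2f(X|0)(W):=\liminf_{t\searrow0,\,W'\to W}\frac{f(X+tW')-f(X)}{\frac12t^2}\geqslant0\quad\text{for all }W.
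\]
Local minima are second-order stationary. We say that $f$ \emph{decreases quadratically} from $X$ if there exist $c>0$ and a smooth curve with $X(0)=X$ and $f(X(t))\leqslant f(X)-ct^2$ for all small $t>0$. In that case $d^2f(X|0)(X'(0))\leqslant-2c$. The functions in Theorem \ref{thm:positive} have minimum value zero, so it is enough to show that they decrease quadratically from each stationary point of positive value.

Both have the form $\frac12\sum_{i,j}\psi_{ij}(\langle x_i,x_j\rangle)$ with finite convex $\psi_{ij}=\psi_{ji}$. By the chain rule \cite[Theorem 10.6]{RW}, $X$ is stationary if and only if $\Lambda X=0$ for some symmetric $\Lambda$ with $\Lambda_{ij}\in\partial\psi_{ij}(\langle x_i,x_j\rangle)$. If $u_i=0$, then $\psi_{ij}=\phi$ for all $j$, and the subgradient inequality gives
\[
0=\sum_j\Lambda_{ij}\langle x_i,x_j\rangle\geqslant\sum_j\phi(\langle x_i,x_j\rangle)\geqslant\phi(|x_i|^2).
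\]
Thus $x_i=0$. This settles the case $u=0$. In general, deleting such rows preserves stationarity and the objective value, and any curve for the smaller problem extends by zero rows. We may therefore assume that $u$ has no zero entries.

In the variables $r_i:=x_i/u_i\in\mathbb{R}^k$, both functions become
\[
F(r):=\frac12\sum_{i,j=1}^nm_im_j\phi_{ij}(\rho_{ij}),\qquad\rho_{ij}:=\langle r_i,r_j\rangle-1.
\]
For $g$, we have $m_i=|u_i|^p$ and $\phi_{ij}=\phi$, and we put all indices in a single class. For $f$ with $\phi(t)=\max\{at,-bt\}$, we have $m_i=|u_i|$ and $\phi_{ij}(t)=\phi(\mathrm{sign}(u_iu_j)t)$, and the classes are the nonempty sets among $I_\pm:=\{i:\pm u_i>0\}$. Write $i\sim i'$ if $i$ and $i'$ lie in the same class. In both cases, $\phi_{ij}$ depends only on the classes of $i$ and $j$.

For the rest of this section, fix a stationary point $r$ with $F(r)>0$ and a symmetric matrix $L$ such that
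\begin{equation}\label{eq:stat}
L_{ij}\in\partial\phi_{ij}(\rho_{ij})\ \text{ for all }i,j,\qquad\sum_{j=1}^nm_jL_{ij}r_j=0\ \text{ for all }i.
\end{equation}
The proof consists of four lemmas. The first one says that multipliers can be exchanged within a class.

\begin{lemma}\label{lemma:exchange}
If $i\sim i'$ and $j\sim j'$, then $L_{i'j}$ and $L_{ij'}$ belong to $\partial\phi_{ij}(\rho_{ij})$.
\end{lemma}

\begin{proof}
Since $\phi_{il}=\phi_{i'l}$ for every index $l$, the numbers
\begin{align*}
\delta_l&:=\phi_{il}(\rho_{il})-\phi_{il}(\rho_{i'l})-L_{i'l}(\rho_{il}-\rho_{i'l}),\\
\delta'_l&:=\phi_{il}(\rho_{i'l})-\phi_{il}(\rho_{il})-L_{il}(\rho_{i'l}-\rho_{il})
\end{align*}
are nonnegative. By \eqref{eq:stat},
\[
\sum_lm_l(\delta_l+\delta'_l)=\Big\langle\sum_lm_l(L_{il}-L_{i'l})r_l,\ r_i-r_{i'}\Big\rangle=0.
\]
Hence $\delta_j=0$. In other words, the supporting line of $\phi_{ij}$ at $\rho_{i'j}$ with slope $L_{i'j}$ also touches the graph at $\rho_{ij}$. This proves the claim for $L_{i'j}$. The claim for $L_{ij'}$ follows because $L$ and $\rho$ are symmetric.
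\end{proof}

The next lemma yields Theorem \ref{thm:positive}(i), as well as Theorem \ref{thm:positive}(ii) when the entries of $u$ share the same sign.

\begin{lemma}\label{lemma:one}
If there is a single class, then $F$ decreases quadratically from $r$.
\end{lemma}

\begin{proof}
Here $\phi_{ij}=\phi$. Every subgradient of $\phi$ at a point $t\neq0$ is nonzero and has the sign of $t$. Let $M:=\sum_im_i$ and $s:=\sum_im_ir_i$.

Suppose first that all rows $r_i$ equal the same vector $z$. As $F(r)>0$, we have $|z|\neq1$, so the $L_{ij}$ are all positive or all negative. Then \eqref{eq:stat} forces $z=0$. For a unit vector $e$ and $t\in[0,1]$, the curve $r_i(t):=te$ satisfies
\[
F(r(t))=\tfrac12M^2\phi(t^2-1)\leqslant\tfrac12M^2(1-t^2)\phi(-1)=(1-t^2)F(r).
\]

Suppose now that two rows $r_i$ and $r_j$ differ. Since $|r_i-r_j|^2=(\rho_{ii}-\rho_{ij})+(\rho_{jj}-\rho_{ji})$, some row of $\rho$ is nonconstant, say row $i_0$. Let $J$ be the smallest interval containing the entries of $\rho$, with endpoints $\rho_{i_1j_1}<\rho_{i_2j_2}$. By Lemma \ref{lemma:exchange}, $\ell:=L_{i_1j_2}$ is a subgradient of $\phi$ at both endpoints. Thus $\phi$ is affine on $J$ with slope $\ell$, and $\ell\in\partial\phi(t)$ for all $t\in J$. In particular, $\ell\neq0$.

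Again by Lemma \ref{lemma:exchange}, each $L_{i_0j}$ is a subgradient at every entry of row $i_0$, hence at two distinct points of $J$. So $L_{i_0j}=\ell$ for all $j$, and \eqref{eq:stat} gives $s=0$. It follows that
\[
-1=M^{-2}\sum_{i,j}m_im_j\rho_{ij}\in J,
\]
whence $\ell<0$. Let $z$ be a nonzero row of $r$ and set $r_i(t):=(1-t)r_i+tz$ for $t\in[0,1]$. Each $\langle r_i(t),r_j(t)\rangle-1$ is a convex combination of entries of $\rho$, so it lies in $J$. Therefore
\[
F(r(t))=F(r)+\frac\ell2\Big(\Big|\sum_im_ir_i(t)\Big|^2-|s|^2\Big)=F(r)+\frac\ell2M^2|z|^2t^2.\qedhere
\]
\end{proof}

We are left with $\phi(t)=\max\{at,-bt\}$ and two nonempty classes $I_\pm$, which play symmetric roles. Let $M_\pm:=\sum_{i\in I_\pm}m_i$ and $s_\pm:=\sum_{i\in I_\pm}m_ir_i$. The slopes of $\phi_{ij}$ are $-b$ and $a$ if $i\sim j$, and they are $-a$ and $b$ otherwise. By Lemma \ref{lemma:exchange},
\begin{equation}\label{eq:spread}
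\rho_{ij}\neq0,\ i'\sim i,\ j'\sim j\quad\Longrightarrow\quad L_{i'j}=L_{ij'}=\phi'_{ij}(\rho_{ij}).
\end{equation}
Consequently, none of the four blocks of $\rho$ contains both a positive entry $\rho_{ij}$ and a negative entry $\rho_{i'j'}$, since $L_{ij'}$ would have both signs.

\begin{lemma}\label{lemma:ball}
If there are two classes, then $|r_i|\leqslant1$ for all $i$.
\end{lemma}

\begin{proof}
Assume that $|r_i|>1$ for some $i$, say $i\in I_+$. Then $\rho\geqslant0$ on $I_+\times I_+$, so that
\begin{equation}\label{eq:pos}
\langle r_i,s_+\rangle\geqslant M_+>0,
\end{equation}
and $L_{ij}=a$ for all $j\in I_+$. The inner product of \eqref{eq:stat} with $r_i$ gives $-\sum_jm_jL_{ij}=\sum_jm_jL_{ij}\rho_{ij}>0$. Hence
\begin{equation}\label{eq:mass}
aM_+<\lambda:=-\sum_{j\in I_-}m_jL_{ij}\leqslant aM_-.
\end{equation}
A row of norm greater than one in $I_-$ would likewise give $M_-<M_+$. Thus $|r_j|\leqslant1$ for all $j\in I_-$.

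Suppose that the rows in $I_-$ all equal one unit vector $e$. Then \eqref{eq:stat} reads $as_+=\lambda e$, so $\langle s_+,e\rangle>M_+$ and $\langle r_{i'},e\rangle>1$ for some $i'\in I_+$. By \eqref{eq:spread}, $L_{ij}=b$ for all $j\in I_-$. This gives $\lambda<0$, contrary to \eqref{eq:mass}. Having excluded this case, we get from the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:strict}
|z|\leqslant1\quad\Longrightarrow\quad\langle z,r_j\rangle<1\ \text{ for some }j\in I_-.
\end{equation}
In particular, each row of the block $I_-\times I_-$ of $\rho$ has a negative entry. By \eqref{eq:spread}, $L=-b$ on this block.

Suppose next that $\rho_{i'j'}<0$ for some $i'\in I_+$ and $j'\in I_-$. By \eqref{eq:spread}, equation \eqref{eq:stat} for row $j'$ reads $as_++bs_-=0$. For $j\in I_-$, we have $(L_{ij}+a)\langle r_i,r_j\rangle\geqslant0$, because $L_{ij}\geqslant-a$ with equality whenever $\langle r_i,r_j\rangle<1$. Thus
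\[
0=\sum_jm_jL_{ij}\langle r_i,r_j\rangle\geqslant a\langle r_i,s_+-s_-\rangle=a(1+a/b)\langle r_i,s_+\rangle,
\]
contrary to \eqref{eq:pos}.

Therefore $\rho\geqslant0$ on $I_+\times I_-$. By \eqref{eq:strict}, every row in $I_+$ has norm greater than one, so $L=a$ on $I_+\times I_+$. Using \eqref{eq:stat} once more,
\[
0=\sum_{l\in I_+}\sum_{j=1}^nm_lm_jL_{lj}\langle r_l,r_j\rangle-\sum_{l\in I_-}\sum_{j=1}^nm_lm_jL_{lj}\langle r_l,r_j\rangle=a|s_+|^2+b|s_-|^2,
\]
where the off-diagonal blocks cancel by symmetry of $L$. This also contradicts \eqref{eq:pos}.
\end{proof}

The fourth lemma completes the proof of Theorem \ref{thm:positive}.

\begin{lemma}\label{lemma:two}
If there are two classes, and $a\geqslant b$ or $k\geqslant2$, then $F$ decreases quadratically from $r$.
\end{lemma}

\begin{proof}
At any point whose rows lie in the unit ball, we have $\rho\leqslant0$ and so
\begin{equation}\label{eq:quad}
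2F=b(M_+^2+M_-^2)+2aM_+M_--b|s_+|^2-b|s_-|^2-2a\langle s_+,s_-\rangle.
\end{equation}
By Lemma \ref{lemma:ball}, $r$ is such a point. Moreover, $L_{ij}$ is at least the smaller slope of $\phi_{ij}$, with equality unless $r_i=r_j$ is a unit vector. With $w_\pm:=bs_\pm+as_\mp$, equation \eqref{eq:stat} therefore reads $w_\pm=\mu_ir_i$ for $i\in I_\pm$, where $\mu_i\geqslant0$, and $\mu_i=0$ if $|r_i|<1$. Hence, for each class,
\begin{equation}\label{eq:align}
w_\pm\neq0\quad\Longrightarrow\quad r_i=w_\pm/|w_\pm|\ \text{ for all }i\in I_\pm.
\end{equation}

If $w_+=w_-=0$, take a unit vector $e$ and let $r_i(t):=(1-t)r_i+te$ for $t\in[0,1]$. The rows stay in the unit ball and $s_\pm(t)=(1-t)s_\pm+tM_\pm e$. As $(s_+,s_-)$ lies in the kernel of the quadratic form in \eqref{eq:quad}, we obtain $F(r(t))=(1-t^2)F(r)$.

Otherwise, say $w_+\neq0$. By \eqref{eq:align}, $w_+$ is a positive multiple of $s_+$. Thus $s_-=\theta s_+$ for some $\theta$ with $b+a\theta>0$, and $w_-=(a+b\theta)s_+$. If $\theta\geqslant0$, then \eqref{eq:align} shows that all rows equal the same unit vector, contrary to $F(r)>0$. So $\theta<0$. Since \eqref{eq:align} implies $\langle w_-,s_-\rangle\geqslant0$, we get $a+b\theta\leqslant0$. Hence $a/b\leqslant|\theta|<b/a$, so $a<b$ and, by assumption, $k\geqslant2$. Rotate the rows in $I_-$ by an angle $t$ in a plane containing $s_+$, and keep the other rows fixed. By \eqref{eq:quad},
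\[
F(r(t))=F(r)-a|\theta|\,|s_+|^2(1-\cos t).\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:width}}

Theorem \ref{thm:main}(i) is contained in Theorem \ref{thm:positive}, so our task is to construct spurious local minima. Given a loss $\phi$, a vector $u\in\mathbb{R}^q$, and weights $m\in(0,\infty)^q$, let
\[
f_m(X):=\frac12\sum_{i,j=1}^qm_im_j\phi(\langle x_i,x_j\rangle-u_iu_j),\qquad X\in\mathbb{R}^{q\times k}.
\]
This function is coercive because of its diagonal terms. Rescaling $m$ multiplies it by a constant.

Integer weights amount to repeated entries. Indeed, let $n=\sum_im_i$, and form $\tilde u\in\mathbb{R}^n$ and $\tilde X\in\mathbb{R}^{n\times k}$ by repeating $u_i$ and $x_i$ exactly $m_i$ times. Let $\pi:\mathbb{R}^{n\times k}\to\mathbb{R}^{q\times k}$ average the rows in each of the $q$ groups. The function $f$ with data $\tilde u$ satisfies
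\begin{equation}\label{eq:lift}
f(\tilde X)=f_m(X)\qquad\text{and}\qquad f(Y)\geqslant f_m(\pi Y)\ \text{ for all }Y\in\mathbb{R}^{n\times k},
\end{equation}
by Jensen's inequality applied to each pair of groups. In particular, if $X$ is a local minimum of $f_m$, then $\tilde X$ is a local minimum of $f$.

When $k=1$, we call a bounded open set $U\subset\mathbb{R}^q$ a \emph{trap} for $f_m$ if its closure contains neither $u$ nor $-u$, and $f_m(x)<\min_{\mathrm{bd}\,U}f_m$ for some $x\in U$. Minimizing $f_m$ over the closure of a trap yields a spurious local minimum. A small ball around a spurious strict local minimum is a trap. We say that $\phi$ \emph{admits a trap} if $f_m$ has one for some $q$, $u$, and $m$.

\begin{lemma}\label{lemma:trap}
If $\phi$ admits a trap, then the conclusion of Theorem \ref{thm:main}{\rm(ii)} holds.
\end{lemma}

\begin{proof}
By continuity and compactness, a trap remains a trap under small changes of $m$ and $u$. For every large $n$, we can approximate $m/\sum_im_i$ by a positive vector in $\frac1n\mathbb{Z}^q$ whose entries sum to one. After rescaling, we may thus assume that the $m_i$ are integers with sum $n$.

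Let $U$ and $x$ be as in the definition. By coercivity, there is an open ball $V\ni\tilde x$ such that $f>f(\tilde x)$ on its boundary. The boundary of $V\cap\pi^{-1}(U)$ lies in $\mathrm{bd}\,V\cup\pi^{-1}(\mathrm{bd}\,U)$, where $f>f(\tilde x)$ by \eqref{eq:lift}. Its closure avoids $\pm\tilde u$ because $\pi\tilde u=u$. So $V\cap\pi^{-1}(U)$ is a trap for $f$, and it remains one for all data near $\tilde u$.
\end{proof}

We obtain traps from three sources: a kink at zero, a kink elsewhere, and the failure of \eqref{eq:power}.

\begin{lemma}\label{lemma:zero}
If $\phi$ is nondifferentiable at $0$ and is not of the form $\max\{at,-bt\}$ with $a\geqslant b>0$, then it admits a trap.
\end{lemma}

\begin{proof}
Write $\partial\phi(0)=[-b,a]$, so that $a,b\geqslant0$ and $a+b>0$. Let $\phi_0(t):=\max\{at,-bt\}\leqslant\phi(t)$.

If $\phi=\phi_0$, then $0<a<b$. With $u=(1,-1)$ and $m=x=(1,1)$, we have
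\[
f_m(x+h)-f_m(x)=\sum_{i=1}^2(\phi(h_i)+ah_i)+O(|h|^2).
\]
Since $\phi(t)+at\geqslant\min\{2a,b-a\}|t|$, the point $x$ is a spurious strict local minimum.

If $\phi\neq\phi_0$, then there is $t_1>0$ such that $\kappa:=(\phi(t_1)+\phi(-t_1))/t_1>a+b$. Fix $\lambda$ with $1<\lambda<\kappa/(a+b)$. For $\epsilon>0$, let
\[
u:=(\epsilon^{-1},-\epsilon^{-1},\epsilon^2,-\epsilon^2),\qquad m:=(1,1,\lambda\epsilon^{-3},\lambda\epsilon^{-3}),
\]
and make the invertible affine change of variables
\[
x_i(y):=\begin{cases}\hphantom{-}u_i(1+\epsilon^2y_i)&\text{if }i\leqslant2,\\-u_i(1+\epsilon^2y_i)&\text{if }i\geqslant3.\end{cases}
\]
With $\sigma_{ij}:=(-1)^{i+j}$ and $\eta_{ij}:=y_i+y_j+\epsilon^2y_iy_j$, we find
\begin{subequations}
\begin{align}
f_m(x(y))-f_m(x(0))={}&\frac12\sum_{i,j\leqslant2}\phi(\sigma_{ij}\eta_{ij})+\frac{\lambda^2}{2}\sum_{i,j\geqslant3}\frac{\phi(\epsilon^6\sigma_{ij}\eta_{ij})}{\epsilon^6}\label{eq:blowa}\\
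&+\lambda\sum_{i\leqslant2<j}\frac{\phi(-\sigma_{ij}(2\epsilon+\epsilon^3\eta_{ij}))-\phi(-2\sigma_{ij}\epsilon)}{\epsilon^3}.\label{eq:blowb}
\end{align}
\end{subequations}
Let $\epsilon\searrow0$. The quotients in \eqref{eq:blowa} tend to $\phi_0(\sigma_{ij}(y_i+y_j))$. The subgradients of $\phi$ at $t$ tend to $-b$ as $t\nearrow0$ and to $a$ as $t\searrow0$. Hence the quotients in \eqref{eq:blowb} tend to $b(y_i+y_j)$ if $\sigma_{ij}=1$ and to $a(y_i+y_j)$ if $\sigma_{ij}=-1$. All these limits are uniform on bounded sets, and the whole expression tends to
\[
G(y):=\Phi(y_1,y_2)+\lambda^2\Phi_0(y_3,y_4)+\lambda(a+b)(y_1+y_2+y_3+y_4).
\]
Here $\Phi(s,t):=\frac12\phi(2s)+\frac12\phi(2t)+\phi(-s-t)$, and $\Phi_0$ is defined in the same way from $\phi_0$.

Convexity gives
\[
\Phi(s,t)\geqslant\phi(s+t)+\phi(-s-t)\geqslant\kappa(|s+t|-t_1),\qquad\Phi_0(s,t)\geqslant(a+b)|s+t|.
\]
It follows that
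\[
G(y)\geqslant\Big(1-\frac{\lambda(a+b)}{\kappa}\Big)\Phi(y_1,y_2)+(\lambda^2-\lambda)\Phi_0(y_3,y_4)-\lambda(a+b)t_1,
\]
where the coefficients of $\Phi$ and $\Phi_0$ are positive. The function $\Phi$ is coercive because $\phi$ is. So is $\Phi_0$: it is positively homogeneous, it is positive when $s+t\neq0$, and $\Phi_0(s,-s)=(a+b)|s|$. Thus $G\geqslant1$ on the boundary of some open ball centered at $0$. For small $\epsilon$, we have $f_m(x(y))>f_m(x(0))$ on this boundary, and $x_1(y)/u_1>0>x_3(y)/u_3$ on the closed ball. The image of the open ball is then a trap.
\end{proof}

A kink away from zero requires two steps. We first build a stationary point at which two residuals sit on the kink.

\begin{lemma}\label{lemma:certificate}
Let $\phi$ be nondifferentiable at $t_0\neq0$. Assume that $t_0<0$ or that $\phi$ is differentiable at every point of $(-\infty,0]$. For every $t_1>0$, there exist $u,x\in\mathbb{R}^3$, $m\in(0,\infty)^3$, and a symmetric $\Lambda\in\mathbb{R}^{3\times3}$ such that, with $R:=xx^T-uu^T$ and $v_i:=m_ix_i$,
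\begin{equation}\label{eq:cert}
\begin{gathered}
\Lambda v=0,\qquad\Lambda_{ij}\in\partial\phi(R_{ij})\ \text{ for all }i,j,\\
R_{13}=R_{23}=t_0,\qquad R_{33}=t_1,\qquad\Lambda_{13},\Lambda_{23}\in\mathrm{int}\,\partial\phi(t_0).
\end{gathered}
\end{equation}
If $t_0<0$, then $m$ can be chosen rational.
\end{lemma}

\begin{proof}
Let $\xi:=t_0/\sqrt{t_1}$. Given $|\xi|<\tau_1<\tau_2$, set $\alpha:=(\xi,\xi,\sqrt{t_1})$, $\tau:=(\tau_1,\tau_2,0)$, and
\[
\theta:=\frac{2\xi}{\tau_1+\tau_2}\in(-1,1),\qquad x:=\frac{\alpha-\theta\tau}{\sqrt{1-\theta^2}},\qquad u:=\frac{\tau-\theta\alpha}{\sqrt{1-\theta^2}}.
\]
Then $R=\alpha\alpha^T-\tau\tau^T$ has the required third column, and $R_{ij}=\xi^2-\tau_i\tau_j<0$ for $i,j\leqslant2$. Also, $x_1=-x_2\neq0$ and $x_3>0$.

We claim that there is $\beta>0$ for which one can choose $\tau_1,\tau_2$, together with numbers $A,B,C$ arbitrarily close to $\beta$, so that
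\begin{equation}\label{eq:ABC}
-A\in\partial\phi(R_{11}),\quad-B\in\partial\phi(R_{12}),\quad-C\in\partial\phi(R_{22}),\quad\Delta:=B^2-AC>0.
\end{equation}

Suppose that $t_0<0$. Let $-\beta$ be the left derivative of $\phi$ at $t_0$, and let $\tau_1:=\sqrt{\xi^2-t_0}$, so that $R_{11}=t_0$. Fix $A<\beta$ as close to $\beta$ as desired, with $-A\in\mathrm{int}\,\partial\phi(t_0)$. As $\tau_2\searrow\tau_1$, both $R_{12}$ and $R_{22}$ tend to $t_0$ from the left. For any choice of subgradients, $B,C\to\beta$ and $\Delta\to\beta(\beta-A)>0$.

Suppose instead that $\phi$ is differentiable at every point of $(-\infty,0]$. The function $\chi(s):=\log(-\phi'(\xi^2-e^s))$ is continuous on $(\log\xi^2,\infty)$. It tends to $-\infty$ at the finite left endpoint because $\phi'(0)=0$, so it is not convex. On some compact interval, the difference between $\chi$ and its chord therefore has a positive maximum. Let $s_*$ be the largest maximizer, which is an interior point. Then
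\[
2\chi(s_*)>\chi(s_*-\delta)+\chi(s_*+\delta)\quad\text{for all small }\delta>0.
\]
Taking $\tau_1^2:=e^{s_*-\delta}$ and $\tau_2^2:=e^{s_*+\delta}$ yields \eqref{eq:ABC}, and $A,B,C\to\beta:=e^{\chi(s_*)}$ as $\delta\searrow0$. The claim is proved.

Now fix $\gamma\in\mathrm{int}\,\partial\phi(t_0)$ and $\ell\in\partial\phi(t_1)$, and note that $\ell>0$. Define
\[
v_3:=1,\qquad v_2:=\mathrm{sign}(x_2)\sqrt{\frac{\gamma^2+A\ell}{\Delta}},\qquad v_1:=\frac{\gamma-Bv_2}{A},
\]
\[
\gamma':=\frac{B\gamma-\Delta v_2}{A},\qquad
\Lambda:=\begin{pmatrix}-A&-B&\gamma\\-B&-C&\gamma'\\\gamma&\gamma'&\ell\end{pmatrix}.
\]
The first two entries of $\Lambda v$ vanish by the definitions of $v_1$ and $\gamma'$. The third equals $(\gamma^2-\Delta v_2^2)/A+\ell=0$. As $A,B,C\to\beta$, we have $\Delta\to0$, so $|v_2|\to\infty$, $\Delta v_2\to0$, and $\gamma'\to\gamma$. For $A,B,C$ close enough to $\beta$, it follows that $\gamma'\in\mathrm{int}\,\partial\phi(t_0)$ and $v_1v_2<0$. The weights $m_i:=v_i/x_i$ are then positive, and \eqref{eq:cert} holds.

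Finally, if $t_0<0$, then $R_{11}=R_{13}=R_{23}=t_0$ and $\Lambda_{11},\Lambda_{13},\Lambda_{23}\in\mathrm{int}\,\partial\phi(t_0)$. Keep $u$ and $x$, and replace $m$ by a nearby rational vector. Since no $v_i$ vanishes, rows 2, 3, and 1 of $\Lambda v=0$ can be solved in turn for $\Lambda_{23}=\Lambda_{32}$, $\Lambda_{13}=\Lambda_{31}$, and $\Lambda_{11}$. The solutions depend continuously on $m$, so they stay in $\mathrm{int}\,\partial\phi(t_0)$.
\end{proof}

We next show that this point is a local minimum. To handle $k$ columns, we spread its third coordinate over a small simplex that occupies the additional dimensions.

\begin{lemma}\label{lemma:local}
Assume that \eqref{eq:cert} holds with $t_0\neq0$ and $t_1>0$. Then $x$ is a spurious strict local minimum of $f_m$. If $\phi$ is also affine near $t_1$, then for every $k\geqslant1$, the function $f_{m'}$ with data $(u_1,u_2,u_3,\hdots,u_3)\in\mathbb{R}^{k+2}$ and weights $m':=(m_1,m_2,m_3/k,\hdots,m_3/k)$ has a spurious local minimum in $\mathbb{R}^{(k+2)\times k}$.
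\end{lemma}

\begin{proof}
We treat both assertions together, the first being the case $k=1$. Let $e\in\mathbb{R}^k$ be a unit vector. Since $R_{33}>0$, we have $x_3\neq0$. Choose $d_1,\hdots,d_k$ that span $e^\perp$ and sum to zero; for $k=1$ this means $d_1=0$. The vectors $\bar z_l:=x_3e+d_l$ form a basis of $\mathbb{R}^k$. Let $\bar Y$ have rows $x_1e,x_2e,\bar z_1,\hdots,\bar z_k$. Its residuals are $R_{ij}$ for $i,j\leqslant2$, together with
\[
\langle x_ie,\bar z_l\rangle-u_iu_3=t_0\quad(i\leqslant2),\qquad\langle\bar z_l,\bar z_{l'}\rangle-u_3^2=t_1+\langle d_l,d_{l'}\rangle.
\]
In particular, $f_{m'}(\bar Y)>0$. We may assume that $\Lambda_{33}\in\partial\phi(t_1+\langle d_l,d_{l'}\rangle)$ for all $l,l'$. This is automatic if $k=1$, and it holds for small $d_l$ if $\phi$ is affine near $t_1$.

Because $\Lambda_{13}$ and $\Lambda_{23}$ are interior subgradients, there is $\delta>0$ such that
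\[
\phi(t)\geqslant\phi(t_0)+\Lambda_{i3}(t-t_0)+\delta|t-t_0|\quad\text{for all }t\in\mathbb{R}\text{ and }i\leqslant2.
\]
Let $Y$ be near $\bar Y$, with rows $y_1,y_2,z_1,\hdots,z_k$, and put $y_3:=\frac1k\sum_lz_l$. There is a unique $w\in\mathbb{R}^k$ with $\langle w,z_l\rangle=x_3$ for all $l$. Let $h_i:=y_i-x_iw$ for $i\leqslant3$. As $Y\to\bar Y$, we have $w\to e$ and $h_i\to0$. For some constants $c,c'>0$ and all $Y$ near $\bar Y$,
\begin{subequations}
\begin{align}
&f_{m'}(Y)-f_{m'}(\bar Y)\notag\\
&\quad\geqslant\frac12\sum_{i,j=1}^3m_im_j\Lambda_{ij}(\langle y_i,y_j\rangle-x_ix_j)+c\sum_{i=1}^2\sum_{l=1}^k|\langle y_i,z_l\rangle-x_ix_3|\label{eq:loca}\\
&\quad=\frac12\sum_{i,j=1}^3m_im_j\Lambda_{ij}\langle h_i,h_j\rangle+c\sum_{i=1}^2\sum_{l=1}^k|\langle h_i,z_l\rangle|\label{eq:locb}\\
&\quad\geqslant\frac12m_3^2\Lambda_{33}|h_3|^2+c'(|h_1|+|h_2|).\label{eq:locc}
\end{align}
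\end{subequations}
Inequality \eqref{eq:loca} is the weighted sum of the subgradient inequalities for all residuals. Equality \eqref{eq:locb} uses $\Lambda v=0$ and the definition of $w$. For \eqref{eq:locc}, the $z_l$ stay near a basis, so the second sum in \eqref{eq:locb} is at least a fixed positive multiple of $|h_1|+|h_2|$. It absorbs the terms of the first sum with $(i,j)\neq(3,3)$, which are $o(|h_1|+|h_2|)$.

Since $\Lambda_{33}>0$, the point $\bar Y$ is a local minimum. If $k=1$ and \eqref{eq:locc} vanishes, then $z_1=x_3w$, so $w^2=1$. As $w$ is near $e$, this forces $w=e$ and $Y=\bar Y$. The local minimum is therefore strict.
\end{proof}

The last lemma covers smooth losses. It relies on Hyers's theorem \cite{Hyers41}: if $\omega:\mathbb{R}\to\mathbb{R}$ is such that $\omega(s+t)-\omega(s)-\omega(t)$ is bounded on $\mathbb{R}^2$, then $\omega$ is the sum of an additive function and a bounded function.

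\begin{lemma}\label{lemma:power}
If $\phi$ is differentiable at $0$ and admits no trap, then \eqref{eq:power} holds for some $p>1$ and $K\geqslant1$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:dilation}
\phi(\lambda s)\,\phi(-c)\leqslant8\,\phi(s)\,\phi(-4\lambda c)\quad\text{for all }s\neq0\text{ and }c,\lambda>0.
\end{equation}
Let $u:=(-s/(2\sqrt c),\,2\lambda\sqrt c,\,\sqrt c)$ and $x:=(u_1,u_2,-u_3)$. Choose positive weights such that
\[
m_1m_2\phi(\lambda s)=1,\qquad\tfrac12m_3^2\phi(-c)=1,\qquad m_1\phi(s)=m_2\phi(-4\lambda c).
\]
Since $-u_1u_2=\lambda s$ and $u_3^2=c$, we have $f_m\geqslant1$ at every point with a zero coordinate. On the other hand,
\[
f_m(x)^2=\big(m_1m_3\phi(s)+m_2m_3\phi(-4\lambda c)\big)^2=\frac{8\,\phi(s)\,\phi(-4\lambda c)}{\phi(\lambda s)\,\phi(-c)}.
\]
If \eqref{eq:dilation} failed, then $f_m(x)<1$. The open orthant containing $x$, whose closure avoids $\pm u$, would then give a trap after intersection with a large open ball. This proves \eqref{eq:dilation}.

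For $\lambda>0$, let $H(\lambda):=\sup_{s\neq0}\phi(\lambda s)/\phi(s)$. This function is positive and nondecreasing, and it is finite by \eqref{eq:dilation}. For all $\lambda,\mu>0$,
\[
H(\lambda\mu)\leqslant H(\lambda)H(\mu)\leqslant64\,\frac{\phi(-4\lambda)}{\phi(-1)}\,\frac{\phi(-16\lambda\mu)}{\phi(-4\lambda)}\leqslant64H(16)H(\lambda\mu).
\]
The outer inequalities follow from the definition of $H$. The middle one is \eqref{eq:dilation} with $c=1$ and with $c=4\lambda$. Hyers's theorem thus applies to $t\mapsto\log H(e^t)$. The additive function it provides is locally bounded, hence linear. So there are $p\in\mathbb{R}$ and $K'>0$ with $H(\lambda)\leqslant K'\lambda^p$ for all $\lambda>0$. For $t\neq0$, we have
\[
\frac{\phi(t/|t|)}{H(1/|t|)}\leqslant\phi(t)\leqslant H(|t|)\,\phi(t/|t|),
\]
which gives \eqref{eq:power}. Finally, $\phi'(0)=0$ and the lower bound in \eqref{eq:power} force $p>1$.
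\end{proof}

For example, the Huber loss, equal to $t^2/2$ for $|t|\leqslant1$ and to $|t|-1/2$ otherwise, violates \eqref{eq:dilation} at $c=1$, $\lambda=64$, $s=-1/64$. A trap exists for $u=(2^{-7},2^7,1)$ and $m=(2^{21},1,2^{11})$. We have not tried to make the dimension small.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is the case $k=1$ of Theorem \ref{thm:positive}(ii). For the rest, let $\phi$ be any loss for which the conclusion of (ii) fails. By Lemma \ref{lemma:trap}, it admits no trap. If $\phi$ is nondifferentiable at $0$, then Lemma \ref{lemma:zero} shows that it has the form in (i). Otherwise, Lemmas \ref{lemma:certificate} and \ref{lemma:local} exclude a kink at any $t_0<0$. Thus $\phi$ is differentiable at every point of $(-\infty,0]$, and the same lemmas then exclude a kink at any $t_0>0$. So $\phi$ is differentiable everywhere. By Lemma \ref{lemma:power}, it satisfies \eqref{eq:power} with $p>1$, and in particular it is not globally Lipschitz.
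\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $t_0<0$ be a kink of $\phi$, and let $t_1>0$ be a point near which $\phi$ is affine. Lemma \ref{lemma:certificate} provides \eqref{eq:cert} with rational weights. Lemma \ref{lemma:local} then gives a spurious local minimum of $f_{m'}$ with $k$ columns, where $m'$ is rational. After rescaling $m'$ to an integer vector, \eqref{eq:lift} turns it into a spurious local minimum of $f$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CLL26}
Z.~Cai, L.~Lai, and T.~Li.
\newblock Global convergence of the subgradient method for robust signal recovery.
\newblock {\em arXiv preprint arXiv:2601.10062}, 2026.

\bibitem{FS20}
S.~Fattahi and S.~Sojoudi.
\newblock Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis.
\newblock {\em Journal of Machine Learning Research}, 21, 2020.

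\bibitem{GS24}
J.~Guan and A.~M.-C. So.
\newblock $\ell_1$-norm rank-one symmetric matrix factorization has no spurious second-order stationary points.
\newblock {\em arXiv preprint arXiv:2410.05025}, 2024.

\bibitem{Huber64}
P.~J. Huber.
\newblock Robust estimation of a location parameter.
\newblock {\em Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\bibitem{Hyers41}
D.~H. Hyers.
\newblock On the stability of the linear functional equation.
\newblock {\em Proceedings of the National Academy of Sciences}, 27(4):222--224, 1941.

\bibitem{JL22}
C.~Josz and L.~Lai.
\newblock Nonsmooth rank-one matrix factorization landscape.
\newblock {\em Optimization Letters}, 16(6):1611--1631, 2022.

\bibitem{JL24}
C.~Josz and L.~Lai.
\newblock Nonsmooth rank-one symmetric matrix factorization landscape.
\newblock {\em arXiv preprint arXiv:2410.17487}, 2024.

\bibitem{JOZLS18}
C.~Josz, Y.~Ouyang, R.~Y. Zhang, J.~Lavaei, and S.~Sojoudi.
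\newblock A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization.
\newblock {\em NeurIPS}, 2018.

\bibitem{KB78}
R.~Koenker and G.~Bassett.
\newblock Regression quantiles.
\newblock {\em Econometrica}, 46(1):33--50, 1978.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\newblock {\em Variational analysis}, volume 317.
\newblock Springer, 2009.

\bibitem{WDJ26}
P.~Wang, M.~D{\'\i}az, and L.~Jiang.
\newblock Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization.
\newblock {\em arXiv preprint arXiv:2611.01384}, 2026.

\bibitem{Zhang22}
R.~Y. Zhang.
\newblock Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization.
\newblock {\em arXiv preprint arXiv:2207.01789}, 2022.

\end{thebibliography}

\end{document}
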